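# The entropy of an Ising model from fewer samples than spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise maximum-entropy models are widely used to estimate the entropy of many interacting binary units from limited data. We study how many samples this requires. Consider $N$ Ising spins with arbitrary fields and any coupling matrix of spectral width at most $1-\delta$. We prove that, up to an error $\varepsilon N$, the entropy is a fixed finite combination of one-line irreducible diagrams in the means and covariances. It can therefore be estimated to that accuracy, in polynomial time, from $N^{1-a}$ samples, where $a=a(\varepsilon,\delta)>0$. In zero field, and for couplings with operator norm below an absolute constant, we determine the minimax error with $n$ samples. It is of order $\sqrt{N/n}$ when $n$ exceeds a large multiple of $N$, and it is $N\exp(-\Theta(\ln N/\ln(N/n)))$ when $n$ is below a small multiple of $N$. If the couplings are unrestricted, no estimator using $o(N)$ samples is asymptotically better, in the worst case, than a constant guess.

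## 1 Introduction

Many data sets consist of repeated observations of a large number of binary units, such as neurons that fire or stay silent. The least structured distribution with given means $m$ and covariance matrix $C$ is an Ising model,
$$
\mu_{K,h}(x)\propto\exp\left(\tfrac12x^{\mathrm T}Kx+h\cdot x\right),\qquad x\in\{\pm1\}^N. \tag{1}
$$
The forward problem passes from $(K,h)$ to $(m,C)$, and the inverse problem goes the other way. Up to a sign, the free energy of the inverse problem is the entropy $S$.

Small-correlation expansions express $S$ through $m$ and $C$ [1–3]. Kühn [4] organized them by Feynman diagrams and resummed the ring diagrams. This gives the sum of the single-spin entropies plus half the log-determinant of the correlation matrix, which he proposes as an estimate for poorly sampled systems.

Two difficulties remain. First, the series is formal, and the rings alone make an error proportional to $N$ already for independent pairs of spins. Second, with $n\le N$ samples the empirical correlation matrix is singular. In a dense model with $n\ll N$, a typical correlation has size $N^{-1/2}$, far below its sampling noise $n^{-1/2}$. It is thus unclear whether such data determine the entropy at all.

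We show that at high temperature they do. Let $\mathcal I_\delta$ be the class of models (1) with arbitrary $h$ and
$$
0\preceq K\preceq(1-\delta)I .
$$
The diagonal of $K$ does not affect (1), so this covers all couplings, sparse or dense, with $\lambda_{\max}-\lambda_{\min}\le1-\delta$. Let $\mathcal Z_\beta$ be the class with $h=0$ and $\|K\|\le\beta$. For independent samples and large $N$, we prove the following.

- On $\mathcal I_\delta$, finitely many diagrams in $(m,C)$ approximate $S$ within $\varepsilon N$ (Theorem 1). They can be estimated from $N^{1-a(\varepsilon,\delta)}$ samples (Theorem 2).
- On $\mathcal Z_\beta$ with small fixed $\beta$, accuracy $\varepsilon N$ takes $N^{1-\Theta(1/\ln(1/\varepsilon))}$ samples for small fixed $\varepsilon$. Estimating the *total* entropy within one nat takes $\Theta(N)$ samples (Theorem 3).
- Without a bound on the couplings, a linear number of samples is necessary even for a small constant accuracy per spin (Theorem 4).

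For comparison, estimating the entropy of an arbitrary distribution on $\{\pm1\}^N$ within a small constant takes order $2^N/N$ samples [5, 6]. Learning a dense Ising model in total variation takes order $N^2$ [7]. For Gaussian data, the error $\sqrt{N/n}$ for $n>N$ is known [8].

The closest earlier result is that of Kong and Valiant [9]. They estimate $\mathrm{tr}\,C^k/N$ from about $N^{1-2/k}$ samples, for linear images of vectors with independent entries. These traces are the ring diagrams, and they suffice for well-conditioned Gaussians. Our estimator extends theirs to all irreducible diagrams. The main work is to show that finitely many of these determine the entropy of a non-Gaussian system, uniformly in $N$. We know of no earlier sublinear bound for dense Ising models.

Several of our tools have precedents. We use the log-concave representation of Bauerschmidt and Bodineau [10]. In the forward problem, Fan et al. [11] obtain free energies from Langevin dynamics for orthogonally invariant and certain delocalized couplings. Montanari and Ren [12] use polynomial approximation under spectral and sparsity conditions. Polynomial and diagrammatic approximation of iterations is standard in the study of message passing [13, 14]. Our lower bounds combine moment matching [15, 6] with the planting device of weighting a prior by the partition function.

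Section 2 derives the results on the free energies at fixed means and at fixed covariances. Section 3 applies them to estimation and proves the lower bounds. Section 4 discusses what remains open.

## 2 Methods

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. We write $\|\cdot\|_p$ for the $L^p$ norm and $\langle U,V\rangle=\sum U_{ij}V_{ij}$. The letter $\Lambda$ denotes constants that may change from line to line. They do not depend on $N$, $n$ or the model within its class.

Eldan, Koehler and Zeitouni [16] proved that every model in $\mathcal I_\delta$ satisfies
$$
\mathrm{Var}\,F\le\delta^{-1}\sum_i\mathbb E\,\mathrm{Var}\big(F\mid (x_j)_{j\ne i}\big).
$$
Applied to linear and quadratic functions, this gives
$$
\|C\|\le\delta^{-1},\qquad \mathrm{Var}\big[(x-m)^{\mathrm T}U(x-m)\big]\le4\delta^{-2}|U|^2. \tag{2}
$$

### 2.1 Irreducible diagrams

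A *diagram* is a finite connected multigraph $H$, loops allowed, with an integer $a_v\ge0$ at each vertex. Its value is
$$
t_H(m,A)=\sum_{i:V(H)\to[N]}\ \prod_vm_{i_v}^{a_v}\prod_{e=vw}A_{i_vi_w}.
$$
It is *irreducible* if it has no bridge, that is, if every edge lies on a cycle.

If two vertices $s,t$ are marked and their indices are not summed, we obtain a matrix $M_{H,s,t}$. We allow $s=t$, which gives a diagonal matrix. We call $(H,s,t)$ irreducible if $H$ has no bridge after an edge $st$ is added.

**Lemma 1** (Mingo and Speicher [17]). *Let $(H,s,t)$ be irreducible. Orient its edges, and put an arbitrary matrix $A_e$ on each edge and a vector $y_v$ on each vertex. Then*
$$
\|M_{H,s,t}\|\le\prod_e\|A_e\|\prod_v\max_i|y_v(i)| .
$$

We recall a proof in the appendix.

A *diagram matrix* is a finite linear combination of irreducible $M_{H,s,t}(m,A)$, with graphs and coefficients independent of $N$. By the cycle criterion, diagram matrices are closed under products, transposition, taking the diagonal part, and substitution of a diagram matrix for $A$. Their traces are linear combinations of irreducible $t_H$.

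### 2.2 The free energy at fixed means: $\Gamma^K$

For $m\in(-1,1)^N$, the free energy at fixed means is given by
$$
-\Gamma^K[m]=\max_{\pi\text{ with mean }m}\Big\{S(\pi)+\tfrac12\mathbb E_\pi\, x^{\mathrm T}Kx\Big\}. \tag{3}
$$
Fixing the means also fixes the variances. The unique maximizer is the model (1) with its fields adjusted to give mean $m$. Let $C(m,K)$ be its covariance. The right side of (3) is convex in $K$, with gradient $\frac12(C(m,K)+mm^{\mathrm T})$.

**Proposition 1.** *For all $\delta,\varepsilon\in(0,1)$ there is a symmetric diagram matrix $\mathsf C$ such that*
$$
|C(m,K)-\mathsf C(m,K)|\le\varepsilon\sqrt N
$$
*for all $N$, all $m\in(-1,1)^N$ and all $0\preceq K\preceq(1-\delta)I$.*

We prove this in three steps. The argument does not require any power series to converge.

#### 2.2.1 A fixed-point equation

Let $B=(B^1,\dots,B^N)$ be a two-sided Brownian motion, and let $\vartheta_t$ shift its increments by time $t$. Put
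$$
G=\sqrt2\int_{-\infty}^0e^s\,dB_s,\qquad \mathcal AF=\int_0^\infty e^{-s}\,F\circ\vartheta_{-s}\,ds .
$$
The operator $\mathcal A$ does not increase any $L^p$ norm.

Let $V$ be real and smooth, with bounded gradient and Hessian. Suppose that $z$ is a function of the increments before time $0$ and solves
$$
z=G+\mathcal A\,\nabla V(z). \tag{4}
$$
Then $z\circ\vartheta_t$ is a stationary solution of $dz=(-z+\nabla V)\,dt+\sqrt2\,dB$. Hence $z$ has the unique invariant law of this diffusion, whose density is proportional to $e^{V(z)-|z|^2/2}$.

Take $J=K^{1/2}$ and $V(z)=\sum_i\ln\cosh(h_i+(Jz)_i)$. Since $\|\nabla^2V\|\le1-\delta$, equation (4) has such a solution by contraction in $L^2$. Given $z$, draw independent spins with means $\tanh(h+Jz)$. Gaussian integration shows that they have law (1). The centered vector $u=\tanh(h+Jz)-m$ therefore satisfies
$$
C(m,K)_{ij}=\mathbb E\,u_iu_j\quad(i\ne j),\qquad \mathbb E\,uu^{\mathrm T}\preceq C(m,K). \tag{5}
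$$

We now eliminate $h$. For a random vector $Y$, define
$$
\mathcal N(Y)_i=\tanh(b_i+Y_i)-m_i,
$$
where $b_i$ is the unique constant that makes the mean zero. Equation (4) gives
$$
u=\mathcal N(JG+K\mathcal Au).
$$

The map $\mathcal N$ does not expand $L^2$ distances. Indeed, $D=\mathcal N(Y)_i-\mathcal N(Y')_i$ satisfies $D^2\le D\,(b_i-b_i'+Y_i-Y_i')$ and $\mathbb ED=0$. Thus $\mathbb ED^2\le\mathbb E\,D(Y_i-Y_i')$.

Consequently, the iteration
$$
u^0=0,\qquad Y^r=JG+K\mathcal Au^r,\qquad u^{r+1}=\mathcal N(Y^r)
$$
satisfies
$$
\mathbb E|u^r-u|^2\le(1-\delta)^{2r}N. \tag{6}
$$

By induction, $u^r$ and $Y^r$ are $\delta^{-1}$-Lipschitz in the Cameron–Martin directions, as maps into Euclidean $\mathbb R^N$. The induction step is $1+(1-\delta)\delta^{-1}=\delta^{-1}$. Let $\Pi_d$ project onto the Wiener chaoses of order at most $d$. Gaussian concentration and the chaos expansion of the Dirichlet form give
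$$
\mathbb Ee^{sY^r_i}\le e^{s^2/(2\delta^2)},\qquad \|u_i^r-\Pi_du_i^r\|_2\le\frac1{\delta\sqrt d}. \tag{7}
$$
We also need hypercontractivity in its dual form [18]:
$$
\|\Pi_dF\|_2\le3^{d/2}\|F\|_{4/3}. \tag{8}
$$

#### 2.2.2 Diagrams with noise legs

Consider a diagram in $(m,J)$ with one root and $d\ge0$ legs attached to its vertices. Call it *admissible* if every bridge separates the root from at least one leg.

Fix a kernel $f\in L^2(\mathbb R^d)$. If the vertices carrying the legs have indices $j_1,\dots,j_d$, multiply the summand of the diagram by the multiple Wiener integral
$$
\int f(s_1,\dots,s_d)\,dB^{j_1}_{s_1}\cdots dB^{j_d}_{s_d}.
$$
Summing over all indices except that of the root gives a random vector. A *diagram vector* is a finite linear combination of such vectors, with admissible graphs. Its graphs, kernels and coefficients must not depend on $N$, $m$ or $J$.

**Lemma 2.** *Diagram vectors have the following properties.*

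1. *They include $G$ and $m$. They are closed under $\mathcal A$, $\Pi_d$, expectation and coordinatewise products.*
2. *If $v$ is a centered diagram vector, so is $Jv$.*
3. *If $v,w$ are centered diagram vectors, then $\mathbb E\,vw^{\mathrm T}$ is a diagram matrix.*
4. *For each diagram vector $v$ and $p<\infty$, the norm $\|v_i\|_p$ is bounded uniformly in $i,N,m,J$.*

*Proof.* The operator $\mathcal A$ changes only the kernel. Expectation and $\Pi_d$ select terms by their number of legs.

By the product formula for Wiener integrals, a coordinatewise product is a sum over partial matchings of the legs of the two factors. In each term the roots are glued, the vertices of matched legs are identified, and these legs are removed.

A bridge of the new graph was a bridge of one factor, and so had a leg beyond it. If that leg had been matched, the bridge would lie on a cycle through the other factor. The leg therefore survives. This proves 1.

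Multiplication by $J$ attaches a new root by a bridge. This is admissible whenever there is a leg, which proves 2.

In $\mathbb E\,vw^{\mathrm T}$ all legs are matched, and there is at least one pair. After the two roots are joined by an edge, that edge and every former bridge lie on cycles. This proves 3.

Finally, for even $p$, the vector $(\mathbb Ev_i^p)_i$ is a diagram vector without legs. It is thus the diagonal of a diagram matrix, and Lemma 1 gives 4. ∎

The centering in $\mathcal N$ is what allows us to use property 2. It plays the role of the cancellation of one-line reducible diagrams in [4].

#### 2.2.3 Approximation of the covariance

Call a family of random vectors $w=w(N,m,J)$ *approximable* if, for every $\eta>0$, a single diagram vector $v$ satisfies $\mathbb E|w-v|^2\le\eta N$ for all $N,m,J$ under consideration.

**Lemma 3.** *The vector $u$ is approximable.*

*Proof.* By (6), it suffices to treat each $u^r$. Suppose that $u^r$ is approximable. Centering its approximants does not increase the error, so $Y=Y^r$ is approximable by Lemma 2.

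By (7) and (8), every random vector $v$ satisfies
$$
\|u_i^{r+1}-\Pi_dv_i\|_2\le\frac1{\delta\sqrt d}+3^{d/2}\|u_i^{r+1}-v_i\|_{4/3}.
$$
Choose $d$ first. It then suffices to make $N^{-1}\sum_i\|u_i^{r+1}-v_i\|_{4/3}^2$ arbitrarily small with a diagram vector $v$.

*Replacing the nonlinearity by a polynomial.* Let $\mathcal S$ be the set of laws on $\mathbb R$ that obey the first bound in (7) for all $s$. It is weakly compact. The moments are continuous on it and separate its points.

If $Y_i$ has law $\nu$, then $u_i^{r+1}=F(m_i,\nu,Y_i)$, where
$$
F(q,\nu,y)=\tanh(b(q,\nu)+y)-q .
$$
As $q\to\pm1$, we have $b(q,\nu)\to\pm\infty$ uniformly on $\mathcal S$. Setting $F=0$ at $q=\pm1$ therefore makes $F$ bounded and continuous on $[-1,1]\times\mathcal S\times\mathbb R$.

For each $(q,\nu)$, polynomials in $y$ are dense in $L^2(\nu)$, since $\nu$ has Gaussian tails. By uniform integrability, a polynomial with error less than $\eta$ also works in a neighborhood of $(q,\nu)$. Patch finitely many of them with a partition of unity, and approximate the resulting coefficients by the Stone–Weierstrass theorem. We obtain one polynomial $P$ such that, for all $i,N,m,J$,
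$$
\big\|u_i^{r+1}-P(m_i,\mathbb EY_i^2,\dots,\mathbb EY_i^p,Y_i)\big\|_2\le2\eta .
$$

*Replacing the arguments by diagrams.* Each monomial of $P$ contains finitely many factors $Y_i$, some of them inside expectations. Replace these factors one at a time by diagram vectors.

By Hölder's inequality, (7) and part 4 of Lemma 2, replacing one factor by $v_i$ changes the monomial by at most $\Lambda\|Y_i-v_i\|_2$ in $L^{4/3}$. The constant depends on the vectors inserted earlier, but not on $v$. Each error can therefore be made arbitrarily small in turn, in mean square over $i$. The final expression is a diagram vector by Lemma 2. ∎

*Proof of Proposition 1.* Any two random vectors satisfy
$$
|\mathbb E\,vw^{\mathrm T}|^2\le\|\mathbb E\,vv^{\mathrm T}\|\;\mathbb E|w|^2 .
$$
For centered diagram vectors $v,v'$, write
$$
\mathbb E\,uu^{\mathrm T}-\mathbb E\,v'v^{\mathrm T}=\mathbb E\,u(u-v)^{\mathrm T}+\mathbb E\,(u-v')v^{\mathrm T}.
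$$
By (2), (5) and Lemma 3, we can choose $v$ so that the first term is an arbitrarily small multiple of $\sqrt N$. The norm $\|\mathbb E\,vv^{\mathrm T}\|$ is then bounded by Lemmas 1 and 2, so a choice of $v'$ does the same for the second term.

Replace the diagonal of $\mathbb E\,v'v^{\mathrm T}$ by $(1-m_i^2)_i$ and symmetrize. By (5), this diagram matrix in $(m,J)$ approximates $C(m,K)$.

Finally, replace $J$ by $p(K)$, where the polynomial $p$ is uniformly close to the square root on $[0,1]$. By multilinearity and Lemma 1, the change in operator norm is arbitrarily small. ∎

### 2.3 The free energy at fixed covariances: $\Gamma^c$

We now carry out the second Legendre transform, which gives $\Gamma^c=-S$.

**Theorem 1.** *For all $\delta,\varepsilon\in(0,1)$ there are finitely many irreducible diagrams $H$ and real numbers $\alpha_H$ such that*
$$
\Big|S-\sum_H\alpha_H\,t_H(m,C)\Big|\le\varepsilon N
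$$
*for every $N$ and every model in $\mathcal I_\delta$.*

*Proof.* Let $\mathcal B=\{K:0\preceq K\preceq(1-\delta)I\}$, and let $K_*\in\mathcal B$ be the true coupling matrix. Define
$$
\Phi(K)=-\Gamma^K[m]-\tfrac12\langle K,C+mm^{\mathrm T}\rangle .
$$
By (3), $\Phi$ is convex, $\Phi\ge\Phi(K_*)=S$, and $\nabla\Phi(K)=\frac12(C(m,K)-C)$. We minimize $\Phi$ by a projected gradient method whose iterates are diagram matrices.

Fix $\eta\in(0,1)$ and take $\mathsf C$ from Proposition 1 with accuracy $\eta$. For $K\in\mathcal B$, put $g(K)=\frac12(\mathsf C(m,K)-C)$. Then
$$
|g(K)-\nabla\Phi(K)|\le\eta\sqrt N,\qquad |g(K)|\le\sqrt N/\delta .
$$
By Lemma 1, the spectrum of $K-\eta g(K)$ lies in an interval independent of $N$.

Euclidean projection onto $\mathcal B$ clips the eigenvalues to $[0,1-\delta]$. Choose a polynomial $p$ that, on the interval just found, approximates this clipping within $\eta^2$ and takes values in $[0,1-\delta]$. Set
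$$
K_0=0,\qquad K_{t+1}=p\big(K_t-\eta g(K_t)\big).
$$
Each $K_t$ lies in $\mathcal B$ and is a diagram matrix in $(m,C)$.

The projection does not expand distances, and $\mathcal B$ has diameter at most $\sqrt N$. Together with convexity, this gives
$$
|K_{t+1}-K_*|^2\le|K_t-K_*|^2-2\eta\,(\Phi(K_t)-S)+(4+\delta^{-2})\eta^2N .
$$
Sum over $t<T=\lceil\eta^{-2}\rceil$. The average $\bar K$ of these iterates satisfies
$$
0\le\Phi(\bar K)-S\le3\delta^{-2}\eta N .
$$

It remains to evaluate $\Phi(\bar K)$. If $s(q)$ is the entropy of one spin with mean $q$, then
$$
\Phi(\bar K)=\sum_is(m_i)+\frac12\int_0^1\big\langle\bar K,\,C(m,t\bar K)-C\big\rangle\,dt .
$$
Replace $C(m,t\bar K)$ by $\mathsf C(m,t\bar K)$, and replace $s$ by a polynomial within $\eta$ of it on $[-1,1]$. This costs at most $2\eta N$ and leaves the trace of a diagram matrix. Take $\eta=\varepsilon\delta^2/5$. ∎

### 2.4 The small-correlation expansion in zero field

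Theorem 1 does not control the size of the diagrams. For sharp rates we use the power series itself. Let $\mathcal X$ be the space of complex symmetric $N\times N$ matrices with zero diagonal.

**Proposition 2.** *There is an absolute constant $\rho\in(0,1]$ with the following property. For each $N$ there is a holomorphic function $\mathsf S$ on $\{A\in\mathcal X:\|A\|<\rho\}$, real on real matrices, with $\mathsf S(0)=N\ln2$ and $\|\nabla\mathsf S\|\le1$. Every model in $\mathcal Z_{\rho/12}$ satisfies $\|C-I\|\le\rho/4$ and $S=\mathsf S(C-I)$.*

The proof treats a log-determinant as the interaction, as in the loop vertex expansion [19]. It then applies a complex Langevin equation [20].

*Proof.* *A spin as a Gaussian with random complex variance.* The periodic function
$$
w(\varphi)=\frac1{2\pi}\Big(1+2\sum_{k\ge1}\frac{\cos k\varphi}{4^k(2k-1)!!}\Big)
$$
is a positive analytic probability density on $[0,2\pi]$. The inverse $\Theta$ of $\varphi\mapsto\int_0^\varphi w$ therefore extends holomorphically to a strip, with bounded imaginary part.

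Let $\Phi_0$ be the standard Gaussian distribution function. It is entire, and its derivative is bounded on horizontal strips. Hence $f=4\exp(\mathrm i\,\Theta\circ\Phi_0)$ and $f'$ are bounded and holomorphic on some strip $|\mathrm{Im}\,z|<a$.

For a standard Gaussian $g$, we have $\mathbb Ef(g)^k=1/(2k-1)!!$. Thus Wick's rule with variance $f(g)$, averaged over $g$, reproduces every moment of a uniform sign.

Put $D(z)=\mathrm{diag}(f(z_i))$ and $V(z)=-\frac12\mathrm{tr}\ln(I-KD(z))$. Let $K$ be complex symmetric with $\|K\|\sup|f|<\frac12$. Comparing power series in $K$ and then differentiating gives
$$
\mathbb E_x\,e^{x^{\mathrm T}Kx/2}=\mathbb E_g\,e^{V},\qquad
\mathbb E_x\,xx^{\mathrm T}e^{x^{\mathrm T}Kx/2}=\mathbb E_g\,F e^{V}, \tag{9}
$$
where $F=D(I-KD)^{-1}$. Here $x$ is uniform on the cube, and $g$ is standard Gaussian in $\mathbb R^N$.

*Continuation of the covariance.* We have
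$$
\partial_iV=\tfrac12f'(z_i)\,[(I-KD)^{-1}K]_{ii}.
$$
So there is an absolute $r>0$ such that $\|K\|<r$ implies $\max_i|\partial_iV|\le a/10$ on the product of strips.

Let $V^*(z)=\overline{V(\bar z)}$. For $|\lambda|<2$, put
$$
V_\lambda=\frac{V+V^*}2+\lambda\,\frac{V-V^*}{2\mathrm i}.
$$
Its partial derivatives are bounded by $3a/10$.

Consider random vectors with $\max_i|z_i-G_i|\le a/2$ almost surely. By Cauchy's estimate, $z\mapsto G+\mathcal A\nabla V_\lambda(z)$ is a contraction of this set in the supremum norm, with ratio $3/5$. Its fixed point $z_\lambda$ is holomorphic in $\lambda$.

For real $\lambda$, the function $V_\lambda$ is real on $\mathbb R^N$. The discussion of (4) then gives
$$
\mathbb E_g\,Fe^{V_\lambda}=\mathbb EF(z_\lambda)\cdot\mathbb E_g\,e^{V_\lambda}.
$$
Both sides are holomorphic in $\lambda$. The identity therefore also holds at $\lambda=\mathrm i$, where $V_\lambda=V$.

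The matrix $\mathbb EF(z_{\mathrm i})$ is holomorphic in $K$ and has norm at most $2\sup|f|$. By (9), it equals the covariance $C(K)$ for real $K$.

*Inversion.* We have extended $\Psi(K)=C(K)-I$ to a holomorphic map from the $r$-ball of $\mathcal X$ into $\mathcal X$, bounded independently of $N$. It satisfies $\Psi(0)=0$ and $D\Psi(0)=\mathrm{id}$.

By Cauchy's estimate, there is an absolute $\rho\le1$ such that $\|D\Psi-\mathrm{id}\|\le\frac12$ for $\|K\|\le2\rho$. For $\|A\|<\rho$, contraction gives a unique solution $K(A)$ of $\Psi(K)=A$ in that ball. It is holomorphic, real for real $A$, and satisfies $\|K(A)\|\le2\|A\|$.

Along zero-field Ising models, $dS=-\frac12\langle K,dC\rangle$. Hence
$$
\mathsf S(A)=N\ln2-\frac12\int_0^1\langle K(tA),A\rangle\,dt
$$
extends the entropy and has gradient $-K(A)/2$.

If $\|K\|\le\rho/12$, the off-diagonal part of $K$ has norm at most $\rho/6$. Therefore $\|C-I\|\le\rho/4$. ∎

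## 3 Applications

We observe $n$ independent samples from an unknown model. For a class $\mathcal C$, the minimax error is
$$
\mathcal R(\mathcal C;N,n)=\inf_{\hat S}\ \sup_{\mu\in\mathcal C}\ \mathbb E_\mu|\hat S-S(\mu)| .
$$
It is nonincreasing in $n$. Guessing the midpoint of the possible range shows that it is at most $\frac12N\ln2$.

### 3.1 Poorly sampled systems under the spectral condition

**Theorem 2.** *For all $\delta,\varepsilon\in(0,1)$ there are an integer $k$ and an estimator $\hat S$ that uses $\lceil N^{1-1/k}\rceil$ samples and satisfies*
$$
\sup_{\mu\in\mathcal I_\delta}\mathbb E_\mu|\hat S-S|\le\varepsilon N
$$
*for all sufficiently large $N$. For fixed $\delta$ and $\varepsilon$, it takes polynomially many arithmetic operations.*

*Proof.* Take the diagrams of Theorem 1 with accuracy $\varepsilon/2$. Let $k\ge2$ bound their numbers of edges.

For each diagram $H$, split the data into equal batches, one for each edge and one for each factor $m$. Replace each factor $m$ by the mean of its batch. Replace each edge by the average of $\frac12(x-x')(x-x')^{\mathrm T}$ over disjoint pairs in its batch. The resulting estimator $\hat t_H$ is unbiased and can be evaluated by direct summation.

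By (2), the error in each factor has covariance operator at most $\Lambda/n$ times the identity. Expand $\hat t_H$ multilinearly in these independent errors. For a set $\mathcal J$ of factors, let $T_{\mathcal J}$ be the tensor of derivatives of $t_H$ with respect to those factors. Terms belonging to different sets are orthogonal, so
$$
\mathrm{Var}\,\hat t_H\le\sum_{\mathcal J\ne\emptyset}(\Lambda/n)^{|\mathcal J|}\,|T_{\mathcal J}|^2 .
$$

Suppose that $\mathcal J$ contains $j\ge1$ edges. Leave one of them open. Insert independent Haar orthogonal matrices on the other $j-1$, and independent sign vectors in the vector slots of $\mathcal J$. Call the resulting random matrix $M$.

The entries of a Haar matrix are uncorrelated and have variance $1/N$. Thus $|T_{\mathcal J}|^2=N^{j-1}\,\mathbb E|M|^2$. Since $H$ is irreducible, Lemma 1 gives $\|M\|\le\Lambda$. Therefore $|T_{\mathcal J}|^2\le\Lambda N^j$.

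If $j=0$, leave a vector slot open instead. The same argument gives $|T_{\mathcal J}|^2\le\Lambda N$.

It follows that $\mathrm{Var}\,\hat t_H\le\Lambda(N/n)^k$ for $n\le N$. With $n=\lceil N^{1-1/k}\rceil$, the estimator $\hat S=\sum_H\alpha_H\hat t_H$ has error at most $\varepsilon N/2+\Lambda\sqrt N$. ∎

### 3.2 The minimax error at weak coupling

**Theorem 3.** *There is an absolute constant $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, there are $\gamma,\Lambda>0$ for which the following holds whenever $N\ge\Lambda$.*

1. *If $n\ge\Lambda N$, then*
$$
\gamma\sqrt{N/n}\le\mathcal R(\mathcal Z_\beta;N,n)\le\Lambda\sqrt{N/n}.
$$
2. *If $1\le n\le\gamma N$ and $\ell=\ln N/\ln(N/n)$, then*
$$
Ne^{-\Lambda\ell}\le\mathcal R(\mathcal Z_\beta;N,n)\le Ne^{-\gamma\ell}.
$$

For $n=N^{1-a}$, the error per spin is thus $e^{-\Theta(1/a)}$. Since $\mathcal Z_\beta\subset\mathcal I_{1-2\beta}$, the integer $k$ in Theorem 2 must grow at least like $\ln(1/\varepsilon)$.

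The change near $n=N$ is abrupt. A constant factor in the number of samples takes the error from more than $N^{0.99}$ to less than one nat.

#### 3.2.1 Upper bounds

Take $\beta_0=\rho/12$ and write $A=C-I$. Expand $\mathsf S=\sum_k\mathsf S_k$ into homogeneous polynomials, and let $P=\sum_{k\le L}\mathsf S_k$.

Cauchy's estimate gives $\|\nabla\mathsf S_k(W)\|\le(\|W\|/\rho)^{k-1}$. By Euler's identity, $|\mathsf S_k(A)|\le N4^{-k}$ for $k\ge1$. Hence
$$
|P(A)-S|\le N4^{-L},\qquad \|\nabla P(W)\|\le2\quad\text{for }\|W\|\le\rho/2. \tag{10}
$$

Assume $L\le n/2$. To estimate $\mathsf S_k(A)$, evaluate its symmetric multilinear form on the matrices $x^a(x^a)^{\mathrm T}-I$ of $k$ distinct samples. Average over all choices of these samples, and let $\hat S$ be the sum over $k\le L$.

Write $E_a=x^a(x^a)^{\mathrm T}-C$ and $(n)_j=n(n-1)\cdots(n-j+1)$. Then
$$
\hat S=P(A)+\sum_{j=1}^L\frac1{j!\,(n)_j}\sum_{a_1,\dots,a_j\text{ distinct}}D^jP(A)[E_{a_1},\dots,E_{a_j}].
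$$
Terms with different sets of samples are orthogonal. By (2),
$$
\mathrm{Var}\,\hat S\le\sum_{j=1}^L\frac{\Lambda^j\,|D^jP(A)|^2}{j!\,(n)_j}. \tag{11}
$$

To bound these tensors, let $Q_j(W)$ be the part of $\nabla P(A+W)$ that is homogeneous of degree $j-1$ in $W$. By (10) and Cauchy's estimate,
$$
\|Q_j(W)\|\le2\,(4\|W\|/\rho)^{j-1}.
$$
Let $W\in\mathcal X$ have independent circular complex Gaussian coordinates of variance $1/N$ in a real orthonormal basis. Wick's formula gives
$$
\mathbb E|Q_j(W)|^2=\frac{|D^jP(A)|^2}{(j-1)!\,N^{j-1}}.
$$
We also have $|Q_j|^2\le N\|Q_j\|^2$. The usual tail bound for Gaussian matrices [21] gives $\mathbb E\|W\|^{2p}\le(\Lambda\max(1,p/N))^p$. Inserting these bounds into (11), we obtain
$$
\mathbb E|\hat S-S|\le N4^{-L}+\Bigg[\frac{\Lambda N}n\sum_{j=1}^L\Big(\frac{\Lambda\max(N,j)}n\Big)^{j-1}\Bigg]^{1/2}. \tag{12}
$$

If $n/N$ exceeds a large constant, take $L=\lceil\ln n\rceil$. The sum in (12) is at most $2$, and $N4^{-L}\le N/n$. This proves the upper bound in part 1.

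If $n/N$ is below a small constant, take $L=\lfloor\ell/2\rfloor$. This is zero for $n<\sqrt N$, so $L\le n/2$ for large $N$. The bracket in (12) is at most $(N/n)^{2L}\le N$. The error is therefore at most $5N2^{-\ell}$. Together with the trivial bound $\frac12N\ln2$, this proves the upper bound in part 2.

#### 3.2.2 Lower bounds

*Part 1.* Couple $\lfloor N/2\rfloor$ disjoint pairs of spins with strength $\lambda$. The entropy is
$$
N\ln2-\lfloor N/2\rfloor\,(\lambda\tanh\lambda-\ln\cosh\lambda).
$$
Compare $\lambda=\beta/2$ with $\lambda=\beta/2+\beta/(2\sqrt{nN})$. The relative entropy of the two sample laws is at most $1/16$, while the entropies differ by at least $\gamma\sqrt{N/n}$. Pinsker's inequality and the two-point method give the bound.

*A general comparison.* Let $\mathbb P$ be a finite measure on coupling matrices, and let $Z(K)=\sum_xe^{x^{\mathrm T}Kx/2}$. For $X=(x^1,\dots,x^s)\in\{\pm1\}^{N\times s}$, put
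$$
w(X)=\int e^{\frac12\mathrm{tr}X^{\mathrm T}KX}\,d\mathbb P,\qquad W_s=\sum_Xw(X)=\int Z^s\,d\mathbb P,\qquad d_s=\ln\frac{W_s}{W_{s-1}}.
$$
Draw $K$ from $Z^s\,d\mathbb P/W_s$, and then draw $s$ samples from $\mu_{K,0}$. The partition functions cancel, so $X$ has law $w(X)/W_s$.

The mean entropy $\bar S$ of this random model satisfies
$$
\bar S=\mathbb E\ln Z-\frac1{2s}\,\mathbb E\,\mathrm{tr}X^{\mathrm T}KX,\qquad d_s\le\mathbb E\ln Z\le d_{s+1}. \tag{13}
$$
The inequalities hold because $\ln W_s$ is convex in $s$, with derivative $\mathbb E\ln Z$.

Take two such measures supported in a class $\mathcal C$. Let $\mathrm{TV}$ be the total variation distance between their laws of $X$. An estimator may be clipped to $[0,N\ln2]$, and its two expectations then differ by at most $N\cdot\mathrm{TV}$. Thus, for $n\le s$,
$$
2\,\mathcal R(\mathcal C;N,n)\ge|\bar S-\bar S'|-N\cdot\mathrm{TV}. \tag{14}
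$$

*Part 2: the two priors.* By monotonicity, and since $\ell\ge1$, we may assume $n\ge\sqrt N$.

Fix an absolute constant $\Lambda_0$ with the following property [21]. An $N\times N$ matrix whose columns are independent centered Gaussians, with covariances at most $2I$, has norm at most $\Lambda_0\sqrt N$ with probability at least $1-e^{-N}$. Put $b=\min(1/5,\beta/(2\Lambda_0^2))$.

Given $\theta_1,\dots,\theta_N\in[-b,b]$, let $\tau_\nu=\theta_\nu/(1+\theta_\nu)$ and
$$
K=\frac1N\sum_{\nu=1}^N\tau_\nu\,g_\nu g_\nu^{\mathrm T},
$$
where the $g_\nu$ are independent standard Gaussian vectors. Define $\mathbb P$ by restricting their law to the event $\|(g_1,\dots,g_N)\|\le\Lambda_0\sqrt N$. Then $\|K\|\le\beta$.

Set $k=1+\lceil24\ell\rceil$. We use the two lists
$$
b\cos\frac{2\pi j}k\qquad\text{and}\qquad b\cos\frac{\pi(2j+1)}k,\qquad j=1,\dots,k.
$$
Repeat each list $\lfloor N/k\rfloor$ times and pad with zeros to obtain $\theta$ and $\theta'$. Their power sums $p_r=\sum_\nu\theta_\nu^r$ agree for $r<k$.

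Write $b=2q/(1+q^2)$ with $0<q<1$, so that $1+b\cos\varphi=|1+qe^{\mathrm i\varphi}|^2/(1+q^2)$. Taking products over the $k$-th roots of $\pm1$ shows that $\Delta=\sum_\nu\ln\frac{1+\theta_\nu}{1+\theta'_\nu}$ satisfies
$$
|\Delta|=2\lfloor N/k\rfloor\ln\frac{1+q^k}{1-q^k}\ge Ne^{-\Lambda\ell}. \tag{15}
$$

*The sample laws are close.* Let $n\le s\le2n+1$. Put $Q=X^{\mathrm T}X/N$ and $E=Q-I$. Call $X$ *typical* if $\|E\|\le\kappa:=(n/N)^{1/4}$.

The appendix shows that, for small $\gamma$, the matrix $X$ is typical with probability at least $1-e^{-n}$ under every model in $\mathcal Z_\beta$. We may assume $\kappa\le\frac12$. Our choice of $k$ gives $\kappa^{k-1}\le N^{-6}$.

Without the restriction in $\mathbb P$, the $g_\nu$ given a typical $X$ are independent Gaussians with covariances $(I-\tau_\nu XX^{\mathrm T}/N)^{-1}\preceq2I$. The restriction therefore changes $w(X)$ by a factor $1+O(e^{-N})$. Up to this factor,
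$$
w(X)=\prod_\nu\det(I-\tau_\nu Q)^{-1/2}
=\prod_\nu(1+\theta_\nu)^{s/2}\,\exp\Big(\sum_{r\ge1}\frac{p_r}{2r}\,\mathrm{tr}E^r\Big).
$$
The terms with $r<k$ agree for the two lists. Hence $w(X)/w'(X)=e^{s\Delta/2}(1+O(N^{-4}))$ on the typical set. This set carries almost all the mass of both sample laws, so
$$
\mathrm{TV}=O(N^{-4}),\qquad \ln(W_s/W_s')=s\Delta/2+O(N^{-4}). \tag{16}
$$

*The mean entropies differ.* Given a typical $X$, the energy term in (13) equals, up to an exponentially small error,
$$
\frac1{2s}\sum_\nu\mathrm{tr}\big[(I-\tau_\nu Q)^{-1}-I\big]
=\frac{p_1}2+\frac1{2s}\sum_{r\ge1}(p_r+p_{r+1})\,\mathrm{tr}E^r .
$$
For the two lists, these expressions differ by $O(N\kappa^{k-1})$. The energy per sample is always $O(N)$. By (16), the two mean energies therefore differ by $o(1)$.

Since $|\ln Z-N\ln2|\le\beta N/2$, the nondecreasing sequence $d_s$ stays in an interval of length $\beta N$. So some $s\in[n+1,2n]$ has $d_{s+1}-d_s\le\beta N/n$. For this $s$, equations (13) and (16) give
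$$
\bar S-\bar S'=\Delta/2+O(N/n).
$$

For small $\gamma$, the right side of (15) is at least $N^{3/4}$, whereas $N/n\le\sqrt N$. Now (14) proves the lower bound in part 2. This completes the proof of Theorem 3. ∎

### 3.3 Ising models with unrestricted couplings

Theorem 2 needs some hypothesis on the couplings.

**Theorem 4.** *Let $\mathcal C$ be the class of zero-field Ising models whose coupling matrix has rank one and arbitrary norm. For every $\alpha\in(0,1)$,*
$$
\liminf_{N\to\infty}\frac{\mathcal R(\mathcal C;N,\lfloor\alpha N\rfloor)}N\ge\frac{1-\alpha}2\ln2 .
$$

*Proof.* We first record a robust form of a counting bound that goes back to Odlyzko. At most $2^d$ points of the cube lie at distance less than $1/N$ from a subspace of dimension $d<N$.

To see this, choose $d$ coordinates on which a basis of the subspace has a minor of largest absolute value. On the subspace, every other coordinate is a combination of these with coefficients in $[-1,1]$. Suppose that two cube points near the subspace agree on the chosen coordinates. They then differ by less than $2(d+1)/N\le2$ in every coordinate, and so are equal.

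Now put $s=\lfloor\alpha N\rfloor$ and fix a small $\eta>0$. Let $\mathbb P$ be the law of $K=-\lambda gg^{\mathrm T}/N$, with $g$ standard Gaussian. We compare
$$
\sqrt\lambda=2^{\eta N}\qquad\text{and}\qquad\sqrt{\lambda}=2^{(1-\alpha-\eta)N}.
$$
In both cases, $w(X)=\det(I+\lambda Q)^{-1/2}$.

Appending a sample $x$ to a matrix $X$ with at most $s$ columns multiplies $w$ by
$$
\omega(x)=\big(1+\lambda\,x^{\mathrm T}\Sigma x/N\big)^{-1/2},\qquad \Sigma=(I+\lambda XX^{\mathrm T}/N)^{-1}.
$$
We have $\mathrm{dist}(x,\mathrm{span}\,X)^2\le x^{\mathrm T}\Sigma x\le N$. Hence $(1+\lambda)^{-1/2}\le\omega\le1$ everywhere, and $\omega\le N^{3/2}\lambda^{-1/2}$ outside a set of at most $2^s$ points.

Summing over $x$ shows that both $d_s$ and $d_{s+1}$ equal $N\ln2-\frac12\ln\lambda+O(\ln N)$. The energy term in (13) is
$$
-\frac1{2s}\,\mathbb E\,\mathrm{tr}\big[\lambda Q(I+\lambda Q)^{-1}\big]\in[-\tfrac12,0].
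$$
The two mean entropies therefore differ by $(1-\alpha-2\eta)N\ln2+O(\ln N)$.

Given the other samples, any one sample lies within distance $1/N$ of their span with probability at most $2^{s-N}\sqrt{1+\lambda}$. This is exponentially small for both priors.

If no sample does so, each diagonal entry of $(X^{\mathrm T}X)^{-1}$ is at most $N^2$, since it is the inverse square of such a distance. Thus $Q\succeq N^{-4}I$, and
$$
w(X)=\lambda^{-s/2}(\det Q)^{-1/2}\big(1+O(N^5/\lambda)\big).
$$
After normalization, the leading term does not depend on $\lambda$. So $\mathrm{TV}$ is exponentially small. Apply (14) and let $\eta\to0$. ∎

## 4 Discussion

Under the spectral condition, the entropy per spin can be measured before a typical correlation of a dense model can be resolved. The reason is the irreducibility produced by the Legendre transform. An irreducible diagram with $k$ edges has size at most of order $N$, while its unbiased estimator has a standard deviation of order at most $(N/n)^{k/2}$. Each fixed order therefore becomes accessible at some $n\ll N$. Theorem 3 shows that, in zero field and at weak coupling, this use of the data is optimal up to the constant in the exponent.

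### 4.1 Further applications

The estimator of Theorem 2 uses only empirical means and covariances of batches. Its variance bound uses the data distribution only through (2).

The data therefore need not come from an Ising model. Suppose that they obey bounds of the form (2), and that their first two moments match those of a model in $\mathcal I_\delta$. The same estimator then returns their pairwise maximum entropy with the same guarantee. This is the quantity considered in [4].

### 4.2 Further theoretical development

The proof of Theorem 1 uses compactness and gives no useful numerical value for the exponent in Theorem 2. We do not know whether $k=O(\ln(1/\varepsilon))$ suffices on all of $\mathcal I_\delta$. Nor have we located the transition of Theorem 3 within the window $\gamma N<n<\Lambda N$.

Theorem 4 uses exponentially large couplings. It remains open whether sublinear estimation is possible for couplings of bounded operator norm at every temperature.

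## 5 Appendix

### 5.1 Proof of Lemma 1

We use induction on the number of edges. The case without edges is immediate.

If $s=t$, remove an edge $e=sw$. Then $(H-e,s,w)$ is irreducible, and $M_{H,s,s}$ is the diagonal part of the product of $M_{H-e,s,w}$ with $A_e$ or $A_e^{\mathrm T}$. The bound follows.

If $s\ne t$, consider the block of $H+st$ that contains the added edge. The rest of the graph consists of bridgeless pieces, each attached at a single vertex. By induction, we absorb them into the vertex weights.

The block has an $st$-numbering [22]. This is an ordering with $s$ first and $t$ last, in which every other vertex has an earlier and a later neighbor. Delete the added edge and orient the others upward. Give $s$ an incoming leg and $t$ an outgoing leg.

Each vertex now has $p\ge1$ inputs and $q\ge1$ outputs. It maps $e_i^{\otimes p}$ to $y_v(i)\,e_i^{\otimes q}$ and annihilates the other basis tensors, so its norm is $\max_i|y_v(i)|$. The matrix $M_{H,s,t}$ is a composition of these maps and the edge matrices or their transposes, tensored with identities. ∎

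### 5.2 Gram matrices of samples

Take a model in $\mathcal Z_\beta$ with $\beta\le1/4$. It is centered, and (2) holds with $\delta=\frac12$ under every external field. Hence $\mathbb Ee^{y\cdot x}\le e^{|y|^2}$ for all $y$.

Fix a unit vector $a\in\mathbb R^s$. For $T\subset[s]$, put $v=\sum_{j\in T}a_jx^j$ and $v'=\sum_{j\notin T}a_jx^j$. These vectors are independent and obey the same exponential bound. With $g$ standard Gaussian and $|t|<\frac12$,
$$
\mathbb Ee^{t\,v\cdot v'}\le\mathbb Ee^{t^2|v'|^2}=\mathbb Ee^{\sqrt2\,t\,g\cdot v'}\le(1-4t^2)^{-N/2}.
$$

The quantity $Na^{\mathrm T}(Q-I)a$ is the average of $4\,v\cdot v'$ over all $T$. Jensen's and Markov's inequalities give
$$
\Pr\big(|a^{\mathrm T}(Q-I)a|>r\big)\le2e^{-Nr^2/256}\qquad(0<r\le1).
$$
A $\frac14$-net of the sphere with at most $9^s$ points then yields
$$
\Pr(\|Q-I\|>\kappa)\le2\cdot9^se^{-N\kappa^2/1024}.
$$
For $s\le2n+1$ and $\kappa=(n/N)^{1/4}$, this is at most $e^{-n}$ when $n/N$ is sufficiently small.

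## References

1. V. Sessak and R. Monasson, Small-correlation expansions for the inverse Ising problem, *J. Phys. A* 42 (2009).
2. S. Cocco and R. Monasson, Adaptive cluster expansion for the inverse Ising problem: convergence, algorithm and tests, *J. Stat. Phys.* 147 (2012).
3. G. Mahuas, O. Marre, T. Mora and U. Ferrari, A small-correlation expansion to quantify information in noisy sensory systems, arXiv:2211.13712.
4. T. Kühn, Diagrammatics of free energies with fixed variance for high-dimensional data, arXiv:2504.03631.
5. G. Valiant and P. Valiant, Estimating the unseen, *STOC* (2011).
6. Y. Wu and P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Trans. Inf. Theory* 62 (2016).
7. L. Devroye, A. Mehrabian and T. Reddad, The minimax learning rates of normal and Ising undirected graphical models, *Electron. J. Stat.* 14 (2020).
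8. T. T. Cai, T. Liang and H. H. Zhou, Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions, *J. Multivariate Anal.* 137 (2015).
9. W. Kong and G. Valiant, Spectrum estimation from samples, *Ann. Statist.* 45 (2017).
10. R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems, *J. Funct. Anal.* 276 (2019).
11. Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model, arXiv:2607.10102.
12. A. Montanari and M. Ren, Free energy of Ising models under a spectral condition, arXiv:2608.06500.
13. R. Dudeja, Y. M. Lu and S. Sen, Universality of approximate message passing with semirandom matrices, *Ann. Probab.* 51 (2023).
14. N. Gorini, C. Jones, D. Kunisky and L. Pesenti, Universality of first-order methods on random and deterministic matrices, arXiv:2604.11729.
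15. O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Relat. Fields* 113 (1999).
16. R. Eldan, F. Koehler and O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, *Probab. Theory Relat. Fields* 182 (2022).
17. J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, *J. Funct. Anal.* 262 (2012).
18. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press (1997).
19. V. Rivasseau, Constructive matrix theory, *JHEP* 09 (2007) 008.
20. G. Parisi, On complex probabilities, *Phys. Lett. B* 131 (1983).
21. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
22. A. Lempel, S. Even and I. Cederbaum, An algorithm for planarity testing of graphs, in *Theory of Graphs*, Gordon and Breach (1967).
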